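# Adam without ε leaves the one-third law at low loss: two-fifths scaling and a seven-class threshold in a softmax teacher–student model

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax layer trained online on a teacher's hard labels has been reported to reach a tuned loss $D^{-1/3}$ after $D$ samples, under Adam as under SGD. The argument for Adam replaces its second-moment estimate by a mean. Yet the samples that carry gradient grow rarer as the student sharpens, while Adam's memory stays fixed. We determine what happens when that memory becomes too short. We analyze the actual recursion, with momentum, fixed batch size and $\epsilon=0$, for $n$ classes in dimension $m\ge n+6$ and teachers satisfying a regularity condition. The outcome is set by the sign of a number $\chi$ that depends only on the teacher.

If $\chi>0$, training from any checkpoint of sufficiently low loss, with the best bounded constant learning rate, gives expected loss $\Theta(D^{-2/5})$. If $\chi<0$, Adam shrinks a well-trained student, and no non-increasing schedule with divergent sum makes the loss tend to zero, from any initialization. For random teachers with $n$ fixed and $m$ large, the first case holds for $n\le6$ and the second for $n\ge7$.

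## 1 Introduction

A softmax that learns a peaked target produces a power law even from isotropic data. Liu et al. (2026) and Kühn et al. (2026) obtain the exponent $1/3$ for gradient flow and SGD. Lee et al. (2026) extend the account to adaptive optimizers. They split the loss into radial and tangential parts with time exponents $\alpha_r$ and $\alpha_t$, find $2\alpha_r+\alpha_t\approx1$, and deduce an optimizer-independent tuned loss $D^{-1/3}$.

Their treatment of Adam assumes that the running second moment tracks its expectation. They argue that this improves with time, because the expectation changes ever more slowly. The fluctuations, however, get worse. At weight norm $\omega$, only a fraction of order $1/\omega$ of the samples has an appreciable gradient, so a memory window of fixed length eventually contains none. Lee et al. themselves observe that Adam departs from $1/3$ when $\beta_2$ is small (their Appendix H). This suggests a question.

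> **Question:** What law does Adam follow once informative samples arrive less often than it forgets them?

We answer it for $\epsilon=0$, fixed batch size, $\beta_1^2<\beta_2<1$, and the regular teachers defined in Section 2.

> **Our contributions**
>
> - **Two-fifths data optimum.** If the teacher's index $\chi$ is positive, runs from a low-loss checkpoint have $(\alpha_r,\alpha_t)=(1/2,1/4)$. Tuning a bounded constant rate gives loss $\Theta(D^{-2/5})$.
> - **Unlearning.** If $\chi$ is negative, the norm drifts downward at low loss. Under every non-increasing schedule with divergent sum, the loss exceeds a fixed level infinitely often.
> - **A threshold in the number of classes.** For random teachers in high dimension, $\chi$ changes sign between six and seven classes.

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 cover earlier work and limitations. All proofs are in the appendices.

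## 2 Toy model

We use the model of Lee et al., with $m\ge n+6$. Inputs $x$ are uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Weights lie in the space $\mathcal W$ of $n\times m$ matrices whose rows sum to zero, with Frobenius norm $\|\cdot\|$ and orthogonal projection $P$. A teacher $T\in\mathcal W$ with $\|T\|=1$ assigns the one-hot label $p(x)$ of $\arg\max_i(Tx)_i$. The student predicts $q(x)=\mathrm{Softmax}(Wx)$ and has population cross-entropy $L(W)$. The radial loss is $L(\|W\|T)$, and the tangential loss is the remainder.

**The optimizer.** Let $g_{t+1}$ be the sum of $(p-q)x^\top$ over $B$ fresh samples, evaluated at $W_t$. Fix $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, and put
$$\gamma=\beta_1/\sqrt{\beta_2},\qquad \lambda=\tfrac12\log(1/\beta_2).$$
With entrywise operations, Adam is
$$\mu_{t+1}=\beta_1\mu_t+(1-\beta_1)g_{t+1},\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_{t+1}^2,$$
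$$W_{t+1}=W_t+\eta_tPu_{t+1},\qquad u=\frac{(1-\gamma)\sqrt{1-\beta_2}}{1-\beta_1}\,\frac{\mu}{\sqrt v}.$$
The constant in $u$ only rescales the learning rate, and $P$ does not change predictions. The results hold with or without bias correction.

A *state* is a triple $(W,u,v)$ with $|u_{ik}|\le1$ and $0<v_{ik}\le B^2m$. Adam started from zero moments is almost surely in such a state from its first step on. A *schedule* is a deterministic non-increasing sequence with $\eta:=\eta_0\le\bar\eta$ and dynamic time $\tau_t=\sum_{j<t}\eta_j\to\infty$. The cap $\bar\eta$ is arbitrary but fixed. Constants may depend on $T,B,\beta_1,\beta_2,\bar\eta$, but not on the state or the schedule.

**The index of a teacher.** Define the class margin and the mean sign update by
$$\Delta_i^W(x)=(Wx)_i-\max_{j\ne i}(Wx)_j,\qquad S(W)_{ik}=\mathbb E[\operatorname{sgn}\Delta_i^W\operatorname{sgn}x_k].$$
Write $\Delta_i=\Delta_i^T$. Let $K:\mathcal W\to\mathcal W$ be the derivative of $S$ at $T$. Scale invariance gives $KT=0$. We call $T$ *regular* if:

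- **(R1)** $T$ has rank $n-1$, and its row space contains no coordinate axis.
- **(R2)** Zero is an algebraically simple eigenvalue of $K$, and the other eigenvalues have positive real part.

Under (R1), $S$ is a combination of nondegenerate Gaussian orthant probabilities, so it is smooth near $T$. Condition (R2) says that sign updates correct small misalignments.

Let $\ell$ be the linear functional with $\ell K=0$ and $\ell(T)=1$. Our coordinates are
$$W=\omega T+e,\qquad \omega=\ell(W).$$
Let $f_i>0$ be the density of $\Delta_i$ at zero. Let $a_{ik}$ be the derivative at zero of the signed density $\mathbb E[\operatorname{sgn}x_k;\Delta_i\in d\delta]/d\delta$. Appendix B shows that both exist. The *index* of the teacher is
$$\chi=\ell(Pb),\qquad b_{ik}=a_{ik}/f_i .$$

## 3 Results

We first sketch the mechanism. Write $\sqrt{v_{ik}}\approx e^{-h}$. A sample of margin $\Delta_i$ has gradient about $e^{-\omega|\Delta_i|}$. It therefore triggers a full-size sign step if $|\Delta_i|<h/\omega$, and is ignored otherwise.

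Between triggers, $h$ rises by $\lambda$ per step. Triggers lower it by $Bf_ih^2/\omega$ per step on average, so the mean of $h^2$ is $\lambda\omega/(Bf_i)$. Adam thus learns from a layer of width $\omega^{-1/2}$, far wider than the layer of width $\omega^{-1}$ that carries the gradient. Steps from the two sides of the boundary nearly cancel, leaving a mean update $Ba_{ik}h^2/\omega^2\approx\lambda b_{ik}/\omega$. Its radial component is $\lambda\chi/\omega$.

**Theorem 1.** *Let $T$ be regular with $\chi>0$. There is $L_\star>0$ such that the following hold from every state with $L(W_0)\le L_\star$.*

*(a) For every schedule, there is an event $\mathcal G$ of probability at least $1-\exp(-c(\omega_0/\eta)^{0.01})\ge\frac12$ on which, for all $t$,*
$$\|W_t\|=\bar\omega_t\big(1+O(\bar\omega_t^{-0.1})\big),\qquad \bar\omega_t^2=\omega_0^2+2\lambda\chi\,\tau_t .$$

*(b) For a constant rate $\eta$ and $\eta t\ge\omega_0^2$,*
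$$\mathbb E[L(W_t)\mid\mathcal G]\asymp(\eta t)^{-1/2}+\eta^{3/4}t^{-1/4}.$$

*(c) Over constant rates, as $D=Bt\to\infty$,*
$$\inf_{0<\eta\le\bar\eta}\mathbb E\,L(W_t)\asymp D^{-2/5},$$
*and this order is attained at $\eta\asymp D^{-1/5}$.*

On $\mathcal G$ the radial loss has the order of the first term in (b). At a fixed rate, the expected tangential loss therefore eventually has the order of the second. Every exponent differs from the prediction for an idealized preconditioner:

| | $\alpha_r$ | $\alpha_t$ | $2\alpha_r+\alpha_t$ | optimal rate | tuned loss |
|---|---|---|---|---|---|
| Idealized Adam (Lee et al.) | $2/5$ | $1/5$ | $1$ | $D^{-1/6}$ | $D^{-1/3}$ |
| Theorem 1 | $1/2$ | $1/4$ | $5/4$ | $D^{-1/5}$ | $D^{-2/5}$ |

Part (a) also constrains arbitrary initializations, including $W_0=0$. Apply it at the first time the loss falls below $1/j$, and let $j\to\infty$. Almost surely on the event $\liminf L(W_t)=0$, we obtain $\|W_t\|^2/\tau_t\to2\lambda\chi$.

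> **Result 1: Two-fifths data optimum.** For a regular teacher of positive index and a low-loss start, finite memory makes Adam scale better than one third.

The radial drift comes from the geometry of the class regions, and it can point inward.

**Theorem 2.** *Let $T$ be regular with $\chi<0$. There is $L_\star>0$ such that, for every initial state and every schedule,*
$$\limsup_{t\to\infty}L(W_t)\ge L_\star\quad\text{almost surely.}$$
*If $L(W_0)\le L_\star$, then with probability at least $1/2$,*
$$\|W_t\|^2=\omega_0^2-2\lambda|\chi|\,\tau_t+O(\omega_0^{1.9})$$
*until the loss exceeds $L_\star$.*

This applies even to a student initialized at a large multiple of the teacher. Lowering the learning rate only slows the decline. It remains to find out which teachers have which sign. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 3.** *(a) For $n=2$, every teacher satisfying (R1) is regular and has $\chi>0$.*

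*(b) Fix $n$. Draw a matrix with i.i.d. bounded, centered, nonconstant entries, apply $P$, and normalize. As $m\to\infty$, this teacher is regular with probability tending to one, and in probability*
$$\chi\to\sqrt{2/\pi}\;n\,(1-I_n),\qquad I_n=\frac{\int z^2\varphi^2\,\Phi^{n-2}\,dz}{\int\varphi^2\,\Phi^{n-2}\,dz}.$$
*The limit is positive for $2\le n\le6$ and negative for $n\ge7$.*

The two terms in $1-I_n$ have a simple reading. Samples just inside a class region have a slightly larger class logit than those just outside, which favors growth. With many classes, however, the samples just outside are more numerous, and they push the row back. Adam gives all of them steps of equal size.

> **Result 2: Seven-class threshold.** For random teachers in high dimension, Theorem 1 applies up to six classes and Theorem 2 from seven on. The threshold does not depend on $B$, $\beta_1$ or $\beta_2$.

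## 4 Related work

The boundary-layer picture is due to Liu et al. (2026) and Kühn et al. (2026), and we take the two loss channels from Lee et al. (2026). In their Appendix G, Lee et al. also mention the pair $(1/2,1/4)$, as the heuristic outcome of noise inflating the norm under an idealized preconditioner. The growth in Theorem 1 has a different cause. It is a drift of first order in the learning rate, proportional to the forgetting rate $\lambda$, and Theorem 2 shows that it can reverse.

Reddi et al. (2018) showed that forgetting rare large gradients can defeat Adam (Kingma & Ba, 2015), on examples chosen after $\beta_1$ and $\beta_2$. Zhang et al. (2022) obtain convergence guarantees on a fixed finite-sum problem by taking $\beta_2$ close to one. Dereich et al. (2025) show that asymmetric noise displaces Adam's limit on quadratics. Kim (2026) proves slowdowns caused by second-moment memory, and Kar (2026) studies the bias of adaptive methods against rare tokens. Theorem 2 concerns noiseless labels and nearly balanced classes, with one teacher serving for all $\beta_2$ and $B$. Training itself creates the rarity, and for few classes the same bias improves the scaling exponent.

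On finite separable data sets, Zhang et al. (2024) and Baek et al. (2025) study Adam's limiting direction, also with $\epsilon=0$. Fan & Szepesvári (2026) treat $\epsilon>0$. Those data have a positive margin, so the boundary layer studied here is absent.

Our averaging step uses the corrector method of stochastic approximation (Kushner & Yin, 2003). The relaxation time of the optimizer's state diverges with the norm, so we construct the corrector explicitly.

## 5 Discussion

For the teachers covered here, the sum rule and the one-third optimum are not asymptotic laws of Adam at $\epsilon=0$ and fixed batch size. This is compatible with the measurements of Lee et al. The sketch in Section 3 places the crossover near $\omega\sim Bf_i/\lambda$, which is very late for $\beta_2=0.999$ and much earlier for short memories. We have not proved this crossover estimate, and we report no simulations.

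Three restrictions matter. First, a fixed $\epsilon>0$ eventually stops the effective growth of $h$, and our theorems do not describe that regime. Second, the two-fifths law is proved from a low-loss checkpoint. We do not show that a run from zero reaches one. Third, the experiments of Lee et al. have $n=128>m=32$, outside our hypotheses. A negative index is a natural candidate explanation for the stalling they see with SignGD at fixed batch size, but that remains a conjecture.

## Appendix A. The loss near the teacher direction

By (R2) and Lyapunov's theorem, $\ker\ell$ has a Euclidean norm $|\cdot|$ in which $\langle e,Ke\rangle\ge c|e|^2$. We use this norm throughout.

**Lemma 4.** *On a region $\{\omega\ge C,\ |e|\le c\omega\}$, we have $L(W)\asymp(1+|e|^2)/\omega$. Outside it, $L$ is bounded below by a positive constant.*

*Proof.* Let $F(W)=\mathbb E\max_i(Wx)_i$ and $J(W)=F(W)-\langle\nabla F(T),W\rangle$. Then
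$$L(W)=J(W)+\mathbb E\Big[\log\sum_ie^{(Wx)_i}-\max_i(Wx)_i\Big].$$
The bracket is comparable to $e^{-G}$, where $G$ is the gap between the student's top two logits. For $W/\omega$ near $T$, the density of $G/\omega$ is bounded, and bounded below near zero. So the second term is $\asymp1/\omega$.

The function $J$ is convex, nonnegative, homogeneous of degree one and smooth near $T$, with $J(T)=0$. Its Hessian at $T$ is the form
$$e\mapsto\sum_{i<j}\int\big((e_i-e_j)\cdot x\big)^2\,d\nu_{ij},\tag{1}$$
where $\nu_{ij}$ has positive density on the boundary between classes $i$ and $j$. The form vanishes only if $e_i-e_j=c_{ij}(T_i-T_j)$ for all pairs. Affine independence of the rows then forces all $c_{ij}$ to agree, so $e\in\mathbb RT$. Hence $J(\omega T+e)\asymp|e|^2/\omega$ in the region.

By convexity, $J$ vanishes only on the ray through $T$. Thus $J\ge c\|W\|$ outside a cone around that ray. On bounded sets, $L$ is continuous and positive. ∎

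## Appendix B. One step in the boundary layer

Fix a large $\Omega$ and a radius $\Omega^{0.3}\le R\le\sqrt\Omega$. The *box* is the set
$$\Omega/2\le\omega\le2\Omega,\qquad |e|\le R.$$
Fix a coordinate $(i,k)$ and drop its indices from $u,v,g$. Define $h$ by $e^{-2h}=\beta_2v/(1-\beta_2)$, so that $h\ge-C$. With $\zeta=e^{h_t}g_{t+1}$, Adam becomes exactly
$$h_{t+1}=h_t+\lambda-\Lambda(\zeta),\qquad u_{t+1}=\gamma\big(1-r(\zeta)\big)u_t+(1-\gamma)\psi(\zeta),\tag{2}$$
where
$$\Lambda(\zeta)=\tfrac12\log(1+\zeta^2),\qquad \psi(\zeta)=\frac{\zeta}{\sqrt{1+\zeta^2}},\qquad r(\zeta)=1-\frac1{\sqrt{1+\zeta^2}}.$$
Errors will be measured by
$$H=\max\big(\sqrt\Omega,\min(h,\Omega)\big),\qquad\theta=H/\Omega,\qquad\kappa=R/\Omega+\theta^2\le2\theta .$$

**Lemma 5.** *There is $C_1\ge1$ such that, in the box and for $h\le\Omega$,*
$$\mathbb E\psi=B\Big(\frac{a_{ik}h^2}{\omega^2}-\frac{(Ke)_{ik}}\omega\Big)+O\Big(\theta\kappa+\frac R\Omega\mathbf 1\{h\le C_1R\}\Big),$$
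$$\mathbb E\Lambda=\frac{Bf_ih^2}\omega+O(H\kappa),\qquad\mathbb Er=\frac{2Bf_ih}\omega+O(\kappa),$$
$$\mathbb E\psi=O(\kappa),\qquad\mathbb E[\Lambda\psi]=O(H\kappa),\qquad\mathbb E|\psi|=O(\theta).$$

*Proof.* Put $y=\operatorname{sgn}\Delta_i$ and $z=(Wx)_i-\log\sum_{j\ne i}e^{(Wx)_j}$. With $\sigma$ the logistic function, one sample contributes
$$\zeta_1=e^hy\,\sigma(-yz)\,x_k .$$
Since $|z-\omega\Delta_i|\le CR$, we have $|z|\le CR$ whenever $y\ne\operatorname{sgn}z$. In particular,
$$|\zeta_1|\le e^{h+CR-|z|}.\tag{3}$$

*Step 1: the density.* Let $V=W/\omega$. By (R1), $x_k$ and the $n-1$ gaps $(V_i-V_j)\cdot x$ are linearly independent forms. Their joint density $p_V$ is a normalized linear image of $(1-|\cdot|^2/m)_+^{(m-n-2)/2}$. Because $m\ge n+6$, both $p_V$ and its gradient are Lipschitz, in the argument and in $V$.

Write the gap vector as $\delta\mathbf 1+Y$ with $\min_jY_j=0$, so that $\delta=\Delta_i^V$. Then $z/\omega=\delta-\Sigma(Y)$, where
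$$0\le\Sigma(Y)=\omega^{-1}\log\sum_je^{-\omega Y_j}\le\omega^{-1}\log n .$$
Thus $(z/\omega,x_k)$ has the density
$$\varrho(\delta,x_k)=\int p_V\big((\delta+\Sigma(Y))\mathbf 1+Y,\ x_k\big)\,dY .$$
It has bounded support, and $\partial_\delta\varrho$ is Lipschitz. The same formula with $V=T$ and $\Sigma=0$ gives the density of $(\Delta_i,x_k)$. The two densities, and their $\delta$-derivatives, differ by $O(R/\Omega)$. Integrating over the bounded range of $Y$ also gives
$$\mathbb P(\operatorname{sgn}z\ne\operatorname{sgn}\Delta_i^V)\le C\int\Sigma(Y)\,dY=O(\Omega^{-2}).\tag{4}$$

*Step 2: the student's own labels.* Let $\tilde\zeta$ be $\zeta_1$ with $y$ replaced by $\operatorname{sgn}z$. It is odd in $z$, and
$$\log|\tilde\zeta|=h-|z|+\log|x_k|+O(1).$$
Let $\phi$ be any of $|\psi|$, $r$ and $\min(1,|\cdot|)$. Both $|\phi(\zeta)-\mathbf 1\{|\zeta|>1\}|$ and $|\Lambda(\zeta)-\log_+|\zeta||$ are at most $\min(|\zeta|,1/|\zeta|)$. Evaluating at $\tilde\zeta$ and integrating over $z>0$ therefore gives
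$$\int\phi=h+O(1),\qquad \int z\phi=\frac{h^2}2+O(H),\qquad\int\Lambda=\frac{h^2}2+O(H),$$
and $\int(z^2\phi+z\Lambda)=O(H^3)$. The errors carry powers of $1+|\log|x_k||$, which are integrable.

Now use
$$\varrho(\delta)+\varrho(-\delta)=2\varrho(0)+O(\delta),\qquad\varrho(\delta)-\varrho(-\delta)=2\delta\,\partial_\delta\varrho(0)+O(\delta^2)$$
for even and odd functions, respectively. We obtain $\mathbb E\psi(\tilde\zeta)=a_{ik}h^2/\omega^2+O(\theta\kappa)$ and the stated formulas for $\Lambda$ and $r$ with $B=1$. We also obtain
$$\mathbb E\min(1,|\tilde\zeta|)\le C\theta,\qquad|\mathbb E\phi(\tilde\zeta)|\le C\kappa\ \text{ for every odd }\phi\text{ with }|\phi|\le\min(1,|\cdot|).\tag{5}$$

*Step 3: mistakes.* The event $y\ne\operatorname{sgn}z$ has probability $O(R/\Omega)$, and $\Lambda\le CH$ always. So (5) and the formulas for $\Lambda$ and $r$ hold for $\zeta_1$ too. The formula for $\psi$ follows in the same way when $h\le C_1R$.

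Suppose $h>C_1R$ with $C_1$ large. On a mistake, $|\zeta_1|$ and $|\tilde\zeta|$ both exceed $e^R|x_k|$. Hence, using (4),
$$\begin{aligned}\mathbb E[\psi(\zeta_1)-\psi(\tilde\zeta)]&=\mathbb E[(y-\operatorname{sgn}z)\operatorname{sgn}x_k]+O(e^{-R/2})\\&=S(T)_{ik}-S(V)_{ik}+O(\Omega^{-2})\\&=-(Ke)_{ik}/\omega+O(R^2/\Omega^2).\end{aligned}$$
Since $R^2/\Omega^2\le\theta\kappa$, this proves the lemma for $B=1$.

*Step 4: batches.* For $\phi\in\{\psi,r,\Lambda,\Lambda\psi\}$, expand
$$\phi(\zeta_1+\dots+\zeta_B)=\sum_{\emptyset\ne\mathcal J\subseteq\{1,\dots,B\}}\phi_{\mathcal J},$$
where $\phi_{\mathcal J}$ is the iterated finite difference of $\phi$ at zero with increments $\zeta_j$, $j\in\mathcal J$. On the relevant range, $\phi$ and its first $B$ derivatives are bounded by $C_\phi$. Here $C_\phi=O(1)$ for $\psi,r$ and $C_\phi=O(H)$ for $\Lambda,\Lambda\psi$. Therefore
$$|\phi_{\mathcal J}|\le CC_\phi\prod_{j\in\mathcal J}\min(1,|\zeta_j|).$$
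By independence, terms with $|\mathcal J|\ge2$ have mean $O(C_\phi\theta^2)$.

If $\phi$ is odd, $\phi_{\mathcal J}$ changes sign when all its arguments do. Flip the arguments one at a time. Each resulting difference is odd in the flipped argument, so (5) improves the mean to $O(C_\phi\theta\kappa)$. All these errors are within those claimed. Finally, $|\psi(\zeta)|\le\sum_j\min(1,|\zeta_j|)$. ∎

## Appendix C. Averaging over the memory

Let $t_*$ be the exit time from the box. Say that a nonnegative function $X$ of the state has *budget* $(\rho_0,\rho_1)$ if, from every state in the box and for every schedule and $t$,
$$\mathbb E\sum_{j<t\wedge t_*}X_j\le C(\rho_0+\rho_1t).$$

**Lemma 6.** *The following budgets hold:*

1. $\theta+|u|$ *has budget* $(\log\Omega,\ \Omega^{-1/2})$.
2. $(\theta+|u|)\theta^2$ *has budget* $(1,\ \Omega^{-3/2})$.
3. *For* $R\le l\le\Omega$, $\mathbf 1\{h\le l\}$ *has budget* $(l,\ l^2/\Omega)$.

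*Proof.* Take $c_0$ small. With probability at least $c\theta$, the first sample has $|z|\le c_0H$ and $|x_k|\ge c_0$, while the others have $|z|\ge2c_0\Omega$. By (3) the first sample then dominates the batch, so
$$h_{t+1}\le\lambda-\log|g|\le c_0H+C.$$
If $H_t\ge2\sqrt\Omega$, this gives $H_{t+1}\le H_t/2$. Also $H_{t+1}\le H_t+\lambda$ always. Consequently
$$\mathbb E_t\log(H_{t+1}/H_t)\le C\Omega^{-1/2}-c\theta_t,\qquad\mathbb E_t[\theta_{t+1}^2-\theta_t^2]\le C\Omega^{-3/2}-c\theta_t^3 .$$
Summing gives the budgets for $\theta$ and $\theta^3$. Those for $|u|$ and $|u|\theta^2$ follow from
$$|u_{t+1}|\le\gamma|u_t|+|\psi|,\qquad\mathbb E_t|\psi|\le C\theta_t,\qquad\theta_{t+1}\le(1+\lambda\Omega^{-1/2})\theta_t .$$

For the third claim, put $h'=\min(h,l+\lambda)$. Since $h_{t+1}$ is increasing in $h_t$,
$$h'_{t+1}\ge h'_t+\lambda\mathbf 1\{h_t\le l\}-\Lambda(e^{l+\lambda}g).$$
By (3) and the bounded density, the last term has mean $O(l^2/\Omega)$. Sum over $t$. ∎

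Budgets give tail bounds. If $\rho_1\le\rho_0$, then for $s\ge1$ and $\tau>0$, with probability at least $1-e^{-s}$,
$$\sum_{j<t_*,\ \tau_j<\tau}\eta_jX_j\le C(\eta\rho_0s+\rho_1\tau).\tag{6}$$
To see this, cut dynamic time into pieces of length $\eta\rho_0/\rho_1$. The rates are non-increasing, so summation by parts bounds the conditional mean of every tail of a piece by $A=C\eta\rho_0$. Expanding powers shows that the sum over a piece has conditional $k$th moment at most $k!A^k$ (Khas'minskii's argument). Its exponential moment at $1/(2A)$ is therefore at most $2$. Multiply over the pieces and apply Markov's inequality.

**Proposition 7.** *From any state in the box, for $t\le t_*$,*
$$W_t=W_0+\sum_{j<t}\eta_j\,\frac{\lambda Pb-BKe_j}{\omega_j}+M_t+\mathcal E_t,$$
*where $M$ is a martingale. Let $M^*$ and $\mathcal E^*$ be the maximal norms over $t\le t_*$ with $\tau_t\le\tau$. For $s\ge1$, with probability at least $1-Ce^{-s}$,*
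$$M^*\le C\big(\sqrt{\eta s\tau}\,\Omega^{-1/4}+\eta s\log\Omega\big),\qquad\mathcal E^*\le C\big(\eta s+\tau R^3/\Omega^2\big).$$

*Proof.* Put $\gamma'=\gamma/(1-\gamma)$. In each coordinate define the bounded corrector
$$U=\gamma'u+\frac{\min(h,\Omega)}\omega\Big(b_{ik}-\frac{2Bf_i\gamma'}{1-\gamma}\,u\Big).$$
We claim that
$$\mathbb E_t[u_{t+1}+U_{t+1}-U_t]=\frac{\lambda b_{ik}-B(Ke)_{ik}}\omega+O(\varepsilon),\tag{7}$$
where the right side is evaluated at time $t$ and
$$\varepsilon=(\theta+|u|)\kappa+\frac R\Omega\mathbf 1\{h\le C_1R\}.$$
If $h>\Omega-\lambda$, then $\varepsilon\ge c$ and the claim is trivial. Otherwise, (2) and Lemma 5 give
$$\begin{aligned}u_{t+1}+\gamma'(u_{t+1}-u_t)&=\psi-\gamma'ru_t,\\ \mathbb E_t[h_{t+1}-h_t]&=\lambda-Bf_ih^2/\omega+O(H\kappa),\\ \mathbb E_t[h_{t+1}u_{t+1}-h_tu_t]&=-(1-\gamma)hu+O(|u|H\theta+H\kappa).\end{aligned}$$
Insert these in $U$, together with the formulas for $\mathbb E\psi$ and $\mathbb Er$. The terms in $h^2$ cancel because $b_{ik}f_i=a_{ik}$. The terms in $hu$ cancel by the choice of coefficient. The change in $1/\omega$ costs $O(H/\Omega^2)=O(\theta\kappa)$. This proves (7).

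Let $\xi_{t+1}$ be $u_{t+1}+U_{t+1}-U_t$ minus its conditional mean. It is bounded, and coordinatewise
$$\xi_{t+1}=\psi+O(\theta+|u|),\qquad\mathbb E_t\xi_{t+1}^2\le C\theta.\tag{8}$$
Set $M_t=\sum_{j<t}\eta_jP\xi_{j+1}$.

By Lemma 6 and $\Omega^{0.3}\le R\le\sqrt\Omega$, the error $\varepsilon$ has budget $(1,R^3/\Omega^2)$. Summation by parts gives $\sum_j\eta_j(U_{j+1}-U_j)=O(\eta)$. Bias correction multiplies the rates by $1+O(\beta_1^t+\beta_2^t)$, which adds another $O(\eta)$. So (6) bounds $\mathcal E^*$.

By (6) and (8), the predictable variation of $M$ is at most $C\eta(\eta s\log\Omega+\tau\Omega^{-1/2})$, except with probability $Ce^{-s}$. Freedman's inequality (1975) says that a scalar martingale with increments bounded by $c$ reaches $\sqrt{2\mathcal Vs}+cs$, while its predictable variation is at most $\mathcal V$, with probability at most $e^{-s}$. Apply it to each entry of $\pm M$. ∎

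## Appendix D. The two channels and the optimum

### D.1 Blocks

Let $\Pi$ be $P$ followed by the projection onto $\ker\ell$ along $T$. On $\ker\ell$, put
$$A_{j,t}=\prod_{j\le l<t}(I-\eta_lBK/\omega_0),\qquad\text{so that}\qquad\|A_{j,t}\|\le e^{-c(\tau_t-\tau_j)/\Omega}.$$
A *block* lasts for dynamic time $C_2\Omega$, rounded up to a whole step. The constant $C_2$ is chosen so that $A$ contracts by a factor $1/4$ over a block.

Restart the clock at the beginning of a block, and put $Z=1+M^*+\mathcal E^*$. Apply $\ell$ and $\Pi$ in Proposition 7, and solve the linear recursion for $e$. Within the block, for $t\le t_*$,
$$|\omega_t-\omega_0|\le CZ,$$
$$e_t=A_{0,t}e_0+\sum_{j<t}\eta_jA_{j+1,t}\Pi\xi_{j+1}+O\Big(1+\mathcal E^*+\frac{RZ}\Omega\Big).\tag{9}$$
The term $RZ/\Omega$ accounts for replacing $1/\omega_j$ by $1/\omega_0$. We also used summation by parts, since $j\mapsto A_{j,t}$ has bounded total variation. The same argument bounds the sum in (9) by $CM^*$. Hence
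$$|e_t|\le\|A_{0,t}\|\,|e_0|+CZ.\tag{10}$$

Take $s=(\Omega/\eta)^{0.01}$. Except with probability $Ce^{-s}$, Proposition 7 gives $Z\le C(\Omega^{0.26}+R^3/\Omega)$. If $R\le c_1\sqrt\Omega$, with $c_1$ small and $\Omega$ large, then $CZ\le R/8$.

On this event, a block that starts with $|e|\le R/2$ and $|\omega-\Omega|\le\Omega/4$ stays in the box, since the bounds also hold at $t_*$. It moves $\omega$ by at most $R/8$ and ends with $|e|\le R/4$.

### D.2 Stages

A *stage of scale $\Omega$* starts at $\omega_0=\Omega$ with $|e_0|\le\frac12c_1\sqrt\Omega$. It consists of $\lfloor c_2\Omega\rfloor$ blocks. In block $l=0,1,\dots$, use the radius
$$R_l=\max(2^{1-l}|e_0|,\ \Omega^{0.3}).$$
The radius reaches $\Omega^{0.3}$ within $O(\log\Omega)$ blocks, during which $\omega$ moves by $O(\sqrt\Omega)$.

Apply Proposition 7 once more to the entire rest of the stage, with $R=\Omega^{0.3}$, $\tau=O(\Omega^2)$ and the same $s$. Up to the exit time, it gives
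$$\omega_t=\Omega+\lambda\chi\sum_{j<t}\eta_j/\omega_j+O(\Omega^{0.9}).$$
For small $c_2$ this keeps $|\omega_t-\Omega|\le\Omega/5$. The block estimates control $e$, so no exit occurs. Comparison with the equation $d\omega/d\tau=\lambda\chi/\omega$, by Gronwall's inequality, yields
$$\omega_t^2=\Omega^2+2\lambda\chi\tau_t+O(\Omega^{1.9}).\tag{11}$$

Call the stage *successful* if all these estimates hold. Conditionally on its start, it fails with probability at most
$$C\Omega\exp\big(-(\Omega/\eta)^{0.01}\big).\tag{12}$$
A successful stage ends with $|e|\le\Omega^{0.3}/4$ and multiplies $\omega^2$ by $1+2\lambda\chi c_2C_2+o(1)$. Stages can therefore be chained, with geometrically changing scales. By Lemma 4, any state of sufficiently small loss can start a stage of large scale.

**Proof of Theorem 1(a).** Let $\mathcal G$ be the event that all stages succeed. Sum (12), and the errors in (11), over the increasing scales. Finally, $\|W\|=\omega+O(\sqrt\omega)$. ∎

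**Proof of Theorem 2.** Now the scales decrease geometrically. Run stages until $\omega$ falls below a large constant $\Omega_*$. Each dyadic range of scales contains boundedly many stages, so (12) sums to at most $1/2$. If all stages succeed, summing (11) gives the stated norm law, and the final loss is at least $c/\Omega_*$. Choose $L_\star$ smaller than this, and small enough to start a stage of scale at least $\Omega_*$.

From every state, the loss thus exceeds $L_\star$ at some present or future time with probability at least $1/2$. So the event $\{L(W_t)\le L_\star\text{ for all }t\ge t_0\}$ has conditional probability at most $1/2$ at every time after $t_0$. By Lévy's zero–one law it is null. Take the union over $t_0$. ∎

### D.3 Tangential fluctuations

**Proof of Theorem 1(b).** Fix $t$ with $\eta t\ge\omega_0^2$, and put $\Omega=\bar\omega_t\asymp\sqrt{\eta t}$. By Lemma 4, it suffices to prove
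$$\mathbb E[1+|e_t|^2\mid\mathcal G]\asymp1+\eta\sqrt\Omega.\tag{13}$$
Blocks now have $N=\lceil C_2\Omega/\eta\rceil$ steps. On $\mathcal G$, the last $\lceil\log\Omega\rceil$ blocks before $t$ lie in the box of radius $R=2\Omega^{0.3}$. For a block started in this box, integrating the tails in Proposition 7 gives
$$\|\mathcal E^*\|_{L^2}\le C,\qquad\|Z\|_{L^2}\le C(1+\sqrt\eta\,\Omega^{1/4}).$$
Set $Z=0$ for blocks started outside it. Iterating (10) on $\mathcal G$ and using Minkowski's inequality proves the upper bound in (13).

For the lower bound, restart the clock at the last block. Call a step *good* if $h\ge c_3\sqrt\Omega$ and $\theta+|u|\le c_3$ in every coordinate. By Lemma 6, the expected number of other steps before $N\wedge t_*$ is at most $(Cc_3^2+o(1))N$. This is at most $N/4$ for small $c_3$. We claim that at a good step
$$\mathbb E_j|\Pi\xi_{j+1}|^2\ge c\,\Omega^{-1/2}.\tag{14}$$

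Choose $w\ne0$ orthogonal to the rows of $T$. Take a point where exactly classes 1 and 2 tie for the maximum, add a large multiple of $w$, and normalize. This gives a boundary point $x^*$ with $\operatorname{sgn}x_k^*=\operatorname{sgn}w_k$ whenever $w_k\ne0$.

With probability at least $c\,\Omega^{-1/2}$, the first sample is near $x^*$ with $0<\Delta_1<c_3/(8\sqrt\Omega)$, and the other samples have $|\Delta_1|,|\Delta_2|\ge c$. The first sample then has $|z|\le c_3\sqrt\Omega/2$ in rows 1 and 2, and dominates the batch there. So, whenever $w_k\ne0$,
$$\psi_{1k}=\operatorname{sgn}w_k+o(1),\qquad\psi_{2k}=-\operatorname{sgn}w_k+o(1).$$
By (8), the functional $\xi\mapsto\sum_kw_k(\xi_{1k}-\xi_{2k})$ is at least $\|w\|_1$ on this event, provided $c_3$ is small. This functional is unchanged by $\Pi$, which proves (14).

Let $\mathcal G'$ be the event that the last block starts in the box and all stages completed by then have succeeded. It is known at the start of the block, and it contains $\mathcal G$. On $\mathcal G'\setminus\mathcal G$, the first failing stage has scale at least $c\Omega$. So (12) gives $\mathbb P(\mathcal G'\setminus\mathcal G)\le e^{-c\Omega^{0.01}}$.

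Put $X=\eta\sum_{j<N\wedge t_*}A_{j+1,N}\Pi\xi_{j+1}$. The inverses of the $A_{j+1,N}$ are bounded, and $\mathbb E[N\wedge t_*;\mathcal G']\ge N\,\mathbb P(\mathcal G)\ge N/2$. Orthogonality of martingale increments and (14) give
$$\mathbb E\big[|A_{0,N}e_0+X|^2;\mathcal G'\big]\ge c\,\eta^2\,\Omega^{-1/2}\,N/4\ge c\,\eta\sqrt\Omega .$$
The integrand is $O(\Omega^2)$, so replacing $\mathcal G'$ by $\mathcal G$ costs $o(1)$. The remainder in (9) is $O(1)$ in $L^2$. Returning to the original clock, $\mathbb E[|e_t|^2;\mathcal G]\ge c\eta\sqrt\Omega-C$, which completes (13). ∎

**Proof of Theorem 1(c).** The expression in (b) is at least $t^{-2/5}$ for every $\eta$. If instead $\eta t<\omega_0^2$, then $L\ge c/\omega_0$ on $\mathcal G$. Since $\mathbb P(\mathcal G)\ge1/2$, the lower bound follows.

For the upper bound take $\eta=t^{-1/5}$. Steps are bounded, so $L(W_t)\le C(1+\|W_0\|+t)$ always. By (a), $\mathbb P(\mathcal G^c)\le\exp(-ct^{0.002})$, so $\mathcal G^c$ contributes negligibly. ∎

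## Appendix E. The sign of the index

This appendix proves Theorem 3. We may compute with Gaussian inputs. A standard Gaussian vector is $\rho x$, with $\rho$ independent of $x$. This change leaves $S$ fixed and multiplies $b$ by $\mathbb E\rho^{-2}/\mathbb E\rho^{-1}$. That factor is positive and tends to one as $m\to\infty$.

Let $\Gamma=TT^\top$, with pseudoinverse $\Gamma^+$, and let $T_{\cdot k}$ denote column $k$. Gaussian conditioning gives
$$\mathbb E[\operatorname{sgn}x_k\mid Tx]=2\Phi\Bigg(\frac{T_{\cdot k}^\top\Gamma^+Tx}{\sqrt{1-T_{\cdot k}^\top\Gamma^+T_{\cdot k}}}\Bigg)-1.\tag{15}$$

### E.1 Two classes

Identify a matrix in $\mathcal W$ with its first row. Let $w=T_1/|T_1|$ and $Q=\operatorname{diag}\big((1-w_k^2)^{-1/2}\big)$. Since $S(W)_{1k}=\frac2\pi\arcsin(W_{1k}/|W_1|)$, the operator $K$ is a positive multiple of $Q(I-ww^\top)$. This is similar to a positive semidefinite matrix with a one-dimensional kernel, so (R2) holds.

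The functional $\ell$ is represented by a positive multiple of $Q^{-1}w$. By (15), $b$ is a positive multiple of $Qw$. Hence $\chi$ is a positive multiple of $|w|^2=1$, proving (a).

### E.2 Random teachers

By the law of large numbers,
$$\Gamma\to\frac{I-\mathbf 1\mathbf 1^\top/n}{n-1},\qquad\varsigma:=\max_k|T_{\cdot k}|\to0.$$
So (R1) holds with probability tending to one.

By (15), column $k$ of $S$ and column $k$ of $a$ are smooth functions of $(\Gamma,T_{\cdot k})$. These functions do not depend on $m$ and are odd in $T_{\cdot k}$. Their linear parts are obtained by replacing $\operatorname{sgn}x_k$ with $\sqrt{2/\pi}\,x_k$. The remainders are $O(|T_{\cdot k}|^3)$, and their derivatives in a direction $e$ are $O(|T_{\cdot k}|^3\|e\|+|T_{\cdot k}|^2|e_{\cdot k}|)$. Summing squares over $k$ gives $\|b\|=O(1)$ and, in operator norm,
$$K=2\sqrt{2/\pi}\;\nabla^2F(T)+O(\varsigma^2).$$

The Hessian (1) is bounded below on $T^\perp$, uniformly in $m$. Indeed, split each row of $e$ along the row space of $T$ and its complement. The cross terms vanish. The first part gives a form in fixed dimension that depends continuously on $\Gamma$ and vanishes only on $\mathbb RT$. The second gives $\sum_{i<j}\nu_{ij}(\mathbb R^m)|e_i-e_j|^2$, with positive weights depending continuously on $\Gamma$ alone.

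Since $KT=0$, the operator $K$ is block triangular on $\mathbb RT\oplus T^\perp$. Its block on $T^\perp$ has uniformly positive definite symmetric part, and its off-diagonal block is $O(\varsigma^2)$. This proves (R2) and gives $\ell=\langle T,\cdot\rangle+O(\varsigma^2)$. Therefore
$$\chi=\sqrt{2/\pi}\,\sum_i\frac1{f_i}\,\frac{d}{d\delta}\bigg|_{\delta=0}\frac{\mathbb E[(Tx)_i;\Delta_i\in d\delta]}{d\delta}+o(1).$$

Each summand is unchanged by rescaling the logits. In the limit we may thus take $(Tx)_i=N_i-\bar N$, with $N_i$ independent standard normals. The mean $\bar N$ is independent of $\Delta_i$ and drops out. With $N'=\max_{j\ne i}N_j$, the weighted density is $\mathbb E[(N'+\delta)\varphi(N'+\delta)]$, and $f_i=\mathbb E\varphi(N')$. Since $N'$ has density $(n-1)\varphi\Phi^{n-2}$, each summand equals
$$\frac{\mathbb E[(1-N'^2)\varphi(N')]}{\mathbb E\varphi(N')}=1-I_n .$$

### E.3 Locating the threshold

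First, $I_n$ is non-decreasing in $n$. Fold the integrals onto $z\ge0$, which replaces $\Phi^k$ by $w_k=\Phi^k+(1-\Phi)^k$. The ratio
$$\frac{w_{k+1}}{w_k}=\frac12+\Big(\Phi-\frac12\Big)\frac{\Phi^k-(1-\Phi)^k}{\Phi^k+(1-\Phi)^k}$$
is non-decreasing on $z\ge0$. Reweighting by it cannot lower the mean of $z^2$.

It remains to evaluate $I_6$ and $I_7$. Integration by parts shows that $n(n-1)\int\varphi^2\Phi^{n-2}$ equals $\mathfrak m_n$, the expected maximum of $n$ standard normals. Two integrations by parts in the numerator give
$$I_n=\frac12+\frac{n(n-1)(n-2)(n-3)}{6\,\mathfrak m_n}\int\varphi^4\Phi^{n-4}.$$
Moreover, $\int\varphi^4\Phi^j=\frac12(2\pi)^{-3/2}P_j$, where $P_j$ is the orthant probability of $j$ standard normals with common correlation $1/5$. The classical formulas give
$$P_2=\frac14+\frac{\arcsin(1/5)}{2\pi}\approx0.28205,\qquad P_3=\frac18+\frac{3\arcsin(1/5)}{4\pi}\approx0.17307.$$
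With the tabulated values $\mathfrak m_6=1.26721$ and $\mathfrak m_7=1.35218$ (Harter, 1961), we find
$$0.92<I_6<0.93,\qquad1.06<I_7<1.08 .$$
Monotonicity completes the proof of Theorem 3. ∎
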